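# Limits of community detection from rounded singular vectors of nomination networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a network is recorded by asking nodes to name their connections, its communities can be estimated from the leading right singular vectors of the adjacency matrix, as shown by Li, Levina and Zhu. We ask when any procedure that reads these vectors to finite precision can recover all the labels. The network has $n$ nodes, $K$ communities and in-degrees of order $\log n$. The nominators have $M$ types, with positive nomination profiles of rank $K$, and each names about $(\log n)^\kappa$ nodes. Two explicit exponents $J\le D$ govern the answer, where $D$ is the Chernoff–Hellinger divergence. For $M>K$ and profiles outside a set of vanishing measure, the recovery threshold jumps at $\kappa=2M/K$. Below this value it is $J=1$: if $J<1$, every procedure that reads at most a small multiple of $\log n$ digits per entry fails. Above this value it is $D=1$, and it is attained in polynomial time from $O(\log\log n)$ digits. For $\kappa<2$ the lower bound needs no exceptional set. It therefore applies to the nomination stochastic block model, where it shows that the density needed by these procedures can exceed the density needed for recovery by an arbitrarily large factor.

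## 1 Introduction

Spectral methods are among the main tools for finding communities in networks. They represent each node by a few coordinates of leading eigenvectors or singular vectors, and then cluster the resulting points. Their consistency under the stochastic block model is well understood (Rohe et al., 2011; Lei and Rinaldo, 2015). In many settings they recover every label (Vu, 2018; Lei, 2019; Abbe et al., 2020; Mao and Zhang, 2023).

In surveys, edges are reported by the nodes themselves, and different nodes report in different ways. Li, Levina and Zhu (2020), henceforth LLZ, model this with node-specific nomination functions. They observe that the right singular vectors still reflect the communities. They prove that cutting a minimum spanning tree of the embedded points, their Right SMST algorithm, is exact under their parametric model when degrees grow faster than $\log n$. This leaves open how much could be gained by a better way of reading the same vectors.

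Existing lower bounds concern particular ways of reading an embedding. Zhang (2023) finds the error exponent of $K$-means. Tang and Priebe (2018) compare embeddings through the Chernoff information of their Gaussian limits. The closest work is Dhara et al. (2022), on censored block models. They show that the degree profiles of a community fill a convex set, and they use this to rule out procedures that threshold a linear combination of the eigenvectors of one matrix. We use their convex picture, together with the divergence of Abbe and Sandon (2015).

These analyses replace the embedding by a first-order approximation. Such an approximation cannot rule out all procedures, since two overlapping clouds may still be distinguishable at a finer scale. In a different clustering problem, Zadik et al. (2022) recover labels from exactly this kind of fine structure.

In this paper we show that both outcomes occur in nomination networks, and that the length of the nomination lists decides between them. With long lists, the embedded points stay close to a projected lattice, and communities can be recovered although their clouds overlap. With short lists, each community fills the interior of its cloud down to a polynomially small scale. This yields a lower bound for arbitrary procedures at polynomial precision. It also shows that Right SMST has the best possible threshold among them, and that below this threshold it merges whole communities. To our knowledge, the filling theorem, the lower bound and the transition are new.

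Section 2 gives the model and a new algorithm. Section 3 states the results, Section 4 gives an example, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Nomination networks and their singular vectors

### 2.1 The nomination model with finitely many types

Let $c_j\in[K]$ be the label of node $j$, where $K\ge2$. Put $G_k=\{j:c_j=k\}$ and $n_k=|G_k|$, and let $Z$ be the $n\times K$ membership matrix. In the general model of LLZ, node $i$ names node $j$ independently with probability $B_{c_ic_j}f_i(B_{c_ic_j})$. Nodes that are not surveyed have $f_i\equiv0$.

Suppose that $m$ nodes are surveyed, and that $m_t$ of them have type $t\in[M]$. Deleting the other rows and sorting the rest by type does not affect the leading right singular vectors. We obtain an $m\times n$ matrix $A$ with independent Bernoulli entries, whose means we write as
$$P_{ij}=\frac dm\,(X_n)_{t(i),c_j},\qquad d=\log n .$$
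The rows of the $M\times K$ matrix $X_n$ are the *profiles*. If each row of a fixed $B$ has distinct positive entries, any bounded positive profiles arise from suitable $f_i$ for large $n$.

**Assumption A1.** The numbers $K$, $M$ and $\kappa\ge1$ are fixed, and $m=\lfloor n/d^{\kappa-1}\rfloor$. Further, $n_k/n\to\pi_k>0$, $m_t/m\to\omega_t>0$ and $X_n\to X=(x_{tk})$, where $X$ has positive entries and rank $K$.

Expected in-degrees are of order $d$. Expected list lengths are of order $\Delta=nd/m\sim d^\kappa$. Everyone is surveyed when $\kappa=1$, and $\kappa>1$ is egocentric sampling. The number of edges is of order $n\log n$ for every $\kappa$.

### 2.2 Procedures based on the right singular vectors

Let $\hat U\hat\Lambda\hat V^T$ be the rank-$K$ truncated SVD of $A$. To prevent conventions from carrying information, we number the nodes uniformly at random and choose uniformly among the valid SVDs.

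A **$\delta$-procedure** is any rule that outputs labels after seeing $\sqrt n\,\hat V$ rounded entrywise to multiples of $\delta$. It may use all model parameters, randomness and unlimited computation. Errors are counted up to a permutation of the labels. "With high probability" (w.h.p.) means with probability tending to one.

The Right SMST algorithm of LLZ builds a Euclidean minimum spanning tree on the rows of $\hat V$ and removes its $K-1$ longest edges.

### 2.3 Two exponents

Vectors in $\mathbb R^M$ and $\mathbb R^K$ are rows. Let $N_j\in\mathbb Z_+^M$ count the nominations that node $j$ receives from each type. For $j\in G_k$, the vector $N_j/d$ has limiting mean $\mu_k=(\omega_tx_{tk})_t$ and rate function
$$\Psi_k(u)=\sum_t\Big(u_t\log\frac{u_t}{\mu_{kt}}-u_t+\mu_{kt}\Big),\qquad u\in\mathbb R_+^M .$$
Define
$$D_{kl}=\min_u\max\{\Psi_k(u),\Psi_l(u)\},\qquad J_{kl}=\min_{uX=u'X}\max\{\Psi_k(u),\Psi_l(u')\},$$
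and let $D$ and $J$ be their minima over $k\ne l$. The quantity $D_{kl}$ is the Chernoff–Hellinger divergence between $\mu_k$ and $\mu_l$. The quantity $J_{kl}$ is its analogue when only the $K$-dimensional projection $uX$ is seen.

**Proposition 1.** We have $0<J_{kl}\le D_{kl}$. Equality holds exactly when $(\log(x_{tk}/x_{tl}))_t$ lies in the column space of $X$. If $M>K$, then $J<D$ for almost every $X$.

### 2.4 Clustering by lattice differences

Row $j$ of $\sqrt n\,\hat V$ is close to a linear image of $N_j/d$. If the error is smaller than the spacing of these images, additive relations among the $N_j$ can be read from $\hat V$. The following algorithm learns the short lattice vectors from the most crowded points. Its only other input is $m$.

**Algorithm 1 (lattice linkage).** Given the rounded rows $\tilde y_1,\dots,\tilde y_n$ of $\sqrt n\,\hat V$, put $r_n=\Delta^{-1/2}(\log d)^2$.

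1. Call node $a$ *popular* if at least $ne^{-\sqrt d}$ rows lie within $r_n$ of $\tilde y_a$.
2. Let $\mathcal D$ consist of the differences $\tilde y_a-\tilde y_{a'}$ between popular nodes that have norm at most $1/\log d$.
3. Link $j$ and $j'$ if $\tilde y_j-\tilde y_{j'}$ is within $r_n$ of $\mathcal D$. Return the connected components.

## 3 Theoretical properties

### 3.1 Thresholds for exact recovery

First-order arguments, of the kind used by Abbe and Sandon (2015) and Dhara et al. (2022), settle the two outer cases.

**Proposition 2.** Assume A1. If $J>1$, Right SMST recovers all labels w.h.p., also after rounding with any $\delta=o(1)$. If $D<1$, every rule based on $\hat V$ fails to recover all labels w.h.p., even without rounding.

Our subject is the range $J<1<D$, where the arithmetic of the profiles matters. The matrix $\mathbb E(AA^T)/(d\Delta)$ acts on vectors that are constant on types as the $M\times M$ matrix
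$$Q_n=X_n\,\mathrm{diag}\Big(\frac{n_k}n\Big)X_n^T\,\mathrm{diag}\Big(\frac{m_t}m\Big)+\frac1d\,\mathrm{diag}_t\Big(\sum_k\frac{n_k}n(X_n)_{tk}\big(1-\tfrac dm(X_n)_{tk}\big)\Big).$$
Let $\Phi_n$ be its spectral projection for the $K$ largest eigenvalues. Put $\Xi_n=\Phi_nX_n$, so that $\Xi_n\to X$.

**Assumption A2.** We have $M>K$. For large $n$, and for both $b=d\log d$ and $b=d/(\log d)^{K+1}$,
$$\|z\Xi_n\|>b^{1-M/K}/\log d\qquad\text{for all }z\in\mathbb Z^M\text{ with }0<\|z\|\le b. \tag{1}$$

This assumption excludes few profiles.

**Proposition 3.** Let $M>K$, and fix community and type sizes as in A1. In any compact set of positive $M\times K$ matrices of rank $K$, the matrices $X_n$ that violate (1) have Lebesgue measure $O((\log\log n)^{-K})$.

We say that **lists are short** if $\kappa<2$, or if A2 holds and $\kappa<2M/K$.

**Theorem 1 (lower bound for short lists).** Assume A1, that lists are short, and that $J<1$. For every $\epsilon\in(0,1-J)$ there is $\gamma>0$ such that every $\delta$-procedure with $\delta\ge n^{-\gamma}$ misclusters at least $n^{1-J-\epsilon}$ nodes w.h.p.

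**Theorem 2 (recovery for long lists).** Assume A1, A2, $\kappa>2M/K$ and $D>1$. For any $\delta\le\Delta^{-1/2}$, Algorithm 1 recovers all labels w.h.p.

Under A1 and A2, take any precision $\delta=n^{-o(1)}$ with $\delta\le\Delta^{-1/2}$. The threshold for exact recovery by $\delta$-procedures is then
$$J=1\ \text{ if }\ \kappa<2M/K,\qquad\qquad D=1\ \text{ if }\ \kappa>2M/K .$$
The critical value has a simple explanation. About $d^M$ count vectors are mapped into a bounded part of $\mathbb R^K$, so their spacing is about $d^{-M/K}$. The largest deviations from these lattice points are about $d^{-\kappa/2}$. Neither $J$ nor $D$ depends on $\kappa$, so the transition is invisible at first order.

### 3.2 Fine structure of the embedding and the Right SMST algorithm

Put
$$Y=\hat V\hat V^TZ,\qquad \Sigma=X^T\mathrm{diag}(\omega)X,\qquad L=X\Sigma^{-1}.$$
W.h.p. the rows $Y_j$ are the rows of $\sqrt n\,\hat V$ in a different, well-conditioned basis. In this basis, community $k$ is centered at $\mu_kL=e_k$. Theorem 1 rests on the following result.

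**Theorem 3 (filling at polynomial scale).** Assume A1 and that lists are short. Let $\mathcal U$ be a compact subset of $\{u\in(0,\infty)^M:\Psi_k(u)<1\}$, and let $\epsilon>0$. There is $\gamma>0$ such that w.h.p., for all $u\in\mathcal U$,
$$\#\{j\in G_k:\|Y_j-uL\|\le n^{-\gamma}\}\ \ge\ n^{1-\Psi_k(u)-\epsilon}.$$

The proof steers one row of $Y$ to a prescribed point by adding edges at increasing distances from the node. Edges farther away control later digits. We then compare the probabilities of the original and modified graphs, as in the switching method (McKay and Wormald, 1990).

**Theorem 4 (collapse of Right SMST).** Assume A1 and that lists are short. If $J_{kl}<1$, then w.h.p. Right SMST, run without rounding, puts all but $o(n)$ nodes of $G_k\cup G_l$ in one cluster.

So for short lists, Right SMST passes at $J=1$ from no errors to a linear number of errors. This agrees with its poor behavior on sparse networks reported by LLZ. It also agrees with the bimodal errors of single linkage in the simulations of Davison and Ward (2026), in a related model.

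We now specialize to the nomination stochastic block model (NSBM) of LLZ, in which the edge probabilities are $\rho_n\bar\theta_iB_{c_ic_j}^{\lambda_i}$. In their simplified parameterization, $\bar\theta_i$ and $\lambda_i$ take finitely many values. We condition on these values, so the types are the triples $(c_i,\bar\theta_i,\lambda_i)$ and $\kappa=1$.

**Corollary 1.** Consider this model with $\rho_n=a\log n/n$, positive limiting community proportions, positive entries of $B$, and a limiting profile matrix of rank $K$. Let $1/a^*$ be the value of $J$ at $a=1$.

1. If $a>a^*$, Right SMST recovers all labels w.h.p.
2. If $a<a^*$, it misclusters a positive fraction of the nodes w.h.p. Moreover, for some $\gamma>0$, every $\delta$-procedure with $\delta\ge n^{-\gamma}$ fails to recover all labels w.h.p.

The corollary follows from the results above because $J$ is proportional to $a$. Thus the condition $n\rho_n/\log n\to\infty$ in Corollary 2 of LLZ can be weakened to $a>a^*$. No replacement for the clustering step that works at precision $n^{-o(1)}$ lowers $a^*$.

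## 4 An example under the NSBM

The loss from using only the right singular vectors can be arbitrarily large. Take two equal communities, $B_{11}=B_{22}=1$, $B_{12}=B_{21}=1/4$ and $\lambda_i\equiv1$. Let $\bar\theta_i=\vartheta$ with probability $\vartheta^{-2}$, and $\bar\theta_i=1$ otherwise. If $\vartheta=1$, then $M=K$, and Proposition 1 gives $J=D=a/8$.

Now let $\vartheta>1$, and call the nominators with $\bar\theta_i=\vartheta$ heavy and the others light. The light and heavy nominators of community $b$ give $\mu_k$ the coordinates $\frac a2(1-\vartheta^{-2})B_{bk}$ and $\frac a{2\vartheta}B_{bk}$. The vector $uX$ depends only on the two sums $u_{b,\rm light}+\vartheta u_{b,\rm heavy}$.

In each $\mu_k$, multiply the heavy coordinate with $b\ne k$ by $7-3\vartheta^{-2}$. Both sums then equal $\frac a2(2-\vartheta^{-2})$, for $k=1$ and for $k=2$. Hence
$$J\le\frac a{8\vartheta}(7\log7-6)<\frac a\vartheta ,\qquad\text{so}\qquad a^*>\vartheta .$$

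Yet the network itself permits exact recovery at $a=9$ for every $\vartheta\ge10$. A light row has mean degree about $45d/8$. By Chernoff bounds, a cutoff at three times this value identifies all heavy rows w.h.p. Keeping each of their edges with probability $1/\vartheta$ produces the model with $\vartheta=1$. There $J=9/8$, so Right SMST succeeds.

Making a few nodes report more of their edges can therefore defeat every $\delta$-procedure with $\delta=n^{-o(1)}$, while raising the average degree by a factor of at most $1+1/\vartheta$.

## 5 Discussion

The information in the right singular vectors depends on how the nominations are distributed over the respondents. For typical profiles, long lists preserve the full recovery threshold of the incoming edges. Short lists preserve only the threshold of a $K$-dimensional projection, even at polynomial precision.

Theorem 1 does not cover precision finer than $n^{-\gamma}$, and we do not know the threshold for unrounded vectors with short lists. It also does not restrict methods that use $\hat U$, normalize the matrix first, or return to the edges afterwards. The boundary cases $J=1$, $D=1$ and $\kappa=2M/K$ are not treated. Finally, Algorithm 1 relies on a separation between powers of $\log n$, and we make no claim about its performance at practical sample sizes.

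## Appendix A: Proofs

Throughout, $n$ is large, and $C,c>0$ are constants that may change from line to line. The notation $\tilde O$ hides a fixed power of $d$. Put
$$\sigma=\sqrt{d\Delta},\qquad \tau=\Delta^{-1/2}\log d .$$
We view $A$ as a bipartite graph on its rows and columns, and write $i\sim j$ if $A_{ij}=1$.

We use Theorem 5.2 of Lei and Rinaldo (2015). If a graph on $N$ vertices has independent edges with probabilities at most $s/N$, where $s\ge c\log N$, then its adjacency matrix is within $C\sqrt s$ of its mean in operator norm with probability at least $1-1/N$. Together with Chernoff bounds, this gives w.h.p.
$$\|A-P\|\le C\sqrt\Delta,\qquad\text{column degrees}\le Cd,\qquad\text{row degrees}\le C\Delta. \tag{2}$$

The matrix $P$ has $K$ nonzero singular values, all of order $\sigma$, and its row space is spanned by the columns of $Z$. Weyl's and Wedin's inequalities give the following for any matrix satisfying (2):

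- The top $K$ singular values are of order $\sigma$, and the others are $O(\sigma/\sqrt d)$.
- We have $\|Y-Z\|_F\le C\sqrt{n/d}$.
- The matrix $\hat V^TZ/\sqrt n$ and its inverse are bounded. So distances between rows of $Y$ and of $\sqrt n\,\hat V$ agree up to constant factors.

### A.1 Exponents and nomination counts

**Proof of Proposition 1.** Taking $u=u'$ gives $J_{kl}\le D_{kl}$. Also $J_{kl}>0$, because $\mu_kX$ and $\mu_lX$ are distinct rows of the invertible matrix $\Sigma$.

Let $g_t=\log(x_{tk}/x_{tl})$. By continuity there is $s\in(0,1)$ such that $\Psi_k$ and $\Psi_l$ agree at $u^*=(\mu_{kt}^s\mu_{lt}^{1-s})_t$. Their gradients there are $-(1-s)g$ and $sg$. Convexity gives
$$s\Psi_k(u)+(1-s)\Psi_l(u')\ge\Psi_k(u^*)+s(1-s)\langle u'-u,g\rangle .$$
Thus $D_{kl}=\Psi_k(u^*)$, and $J_{kl}=D_{kl}$ if $g$ is in the column space of $X$. Otherwise choose $v$ with $vX=0$ and $\langle v,g\rangle>0$. For small $\epsilon>0$, the pair $u^*+\epsilon v$, $u^*-\epsilon v$ shows $J_{kl}<D_{kl}$.

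Finally, let $M>K$. For almost every $X$, the first $K$ rows determine the only possible coefficients $\alpha$ in $g=X\alpha$. The next row $x$ must then solve $\log(x_k/x_l)=x\alpha$, which defines a null set. ∎

Let $\mu_{k,n}$ and $\Psi_{k,n}$ be defined with $m_t/m$ and $X_n$ in place of their limits. Let $\nu_k(z)=\#\{j\in G_k:N_j=z\}$, with mean $\bar\nu_k(z)$. We only consider $z\in\mathbb Z_+^M$ with $\|z\|\le Cd$, where $C$ is large enough to cover (2) and the sets $\{\Psi_k(z/d)\le2\}$. Stirling's formula gives
$$\bar\nu_k(z)=\exp\{d-d\Psi_{k,n}(z/d)+O(\log d)\}. \tag{3}$$

**Lemma 1.** The following hold w.h.p.

(a) For all $k,z$, we have $\nu_k(z)\le d^{M+1}\bar\nu_k(z)$. If $\bar\nu_k(z)\ge d$, then $\nu_k(z)\ge\bar\nu_k(z)/2$.

(b) For all $j$, we have $\Psi_{c_j}(N_j/d)\le1+o(1)$.

(c) Any two nodes of $G_k$ are joined by a sequence in $G_k$ whose consecutive count vectors differ by $O(\sqrt d)$.

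*Proof.* There are $O(d^M)$ vectors $z$, so (a) follows from the Markov and Chernoff inequalities. By (a) and (3), any $z$ observed in $G_k$ has $d\Psi_{k,n}(z/d)\le d+O(\log d)$. This gives (b).

For such $z$ and $s\in[d^{-1/2},1]$, round $(1-s)z+sd\mu_{k,n}$ to an integer vector $z'$. Rounding changes $d\Psi_{k,n}(\cdot/d)$ by $O(\log d)$. So convexity gives $d\Psi_{k,n}(z'/d)\le d-\sqrt d+O(\log d)$, and $z'$ is observed in $G_k$ by (a). Letting $s$ increase to 1 proves (c). ∎

### A.2 Approximation by a projected lattice

**Lemma 2.** W.h.p. there is a matrix $\hat L=\Xi_nR$, with $R=\Sigma^{-1}+o(1)$, such that
$$\max_j\|Y_j-d^{-1}N_j\hat L\|\le C\tau .$$
Moreover, whenever $\bar\nu_k(z)\ge d$, at least $\bar\nu_k(z)/4$ nodes $j\in G_k$ have $N_j=z$ and
$$\|Y_j-d^{-1}z\hat L\|\le Cd^{-1/4}\Delta^{-1/2}.$$

*Proof.* Let $Q=AA^T/\sigma^2$, $\bar Q=\mathbb EQ$ and $W=Q-\bar Q$. Let $\mathbf 1_t$ be the indicator of the rows of type $t$, and put $w_i=\sum_t|(W\mathbf 1_t)_i|$.

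*Step 1: bounds on $W$.* We claim that w.h.p.
$$\|W\|\le C/\sqrt d,\qquad\|W\mathbf 1_t\|\le\tau\sqrt m,\qquad|\mathbf 1_t^TW\mathbf 1_{t'}|\le m\tau^2, \tag{4}$$
$$\max_iw_i\le C\sqrt{d/\Delta},\qquad\max_j\sum_{i\sim j}w_i\le Cd/\sqrt\Delta. \tag{5}$$
The first bound in (4) follows from (2). The other two follow from Markov's inequality, since $(W\mathbf 1_t)_i$ has variance $O(1/\Delta)$ and $\mathbf 1_t^TW\mathbf 1_{t'}/m$ has variance $O(1/n)$.

For (5), fix a nonempty set $I$ of at most $Cd$ rows and a sign for each. Then
$$\sum_{i\in I}\pm(W\mathbf 1_t)_i=\frac1\Delta\sum_v(\zeta_v-\mathbb E\zeta_v),\qquad\zeta_v=\frac{N_{vt}}d\sum_{i\in I}\pm A_{iv}.$$
The $\zeta_v$ are independent, and $\sum_v\mathbb E\zeta_v^2\le C\Delta|I|$. For each $v$, with probability at least $1-n^{-10}$, we have $N_{vt}\le Cd$ and $\sum_{i\in I}A_{iv}\le C$. These events do not depend on the signs, and truncating to them changes the means negligibly.

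Bernstein's inequality and a union bound over the signs now give $\sum_{i\in I}w_i\le C\sqrt{d|I|/\Delta}$ with probability at least $1-n^{-2}$. Singletons give the first part of (5). For the second, condition on column $j$ and let $I$ be its neighborhood. The term $v=j$ is treated separately and contributes $O(d/\Delta)$.

*Step 2: type averages.* Write $\sqrt m\,\hat U=F+E$, where $F$ is constant on types and $E$ sums to zero on each type. The entries of $F$ are bounded. With $\Lambda=(\hat\Lambda/\sigma)^2$, we have
$$Q(F+E)=(F+E)\Lambda .$$
The matrix $\bar Q$ preserves the type-constant vectors, and it has norm $O(1/d)$ on their orthogonal complement. Project the equation first on the complement and then on the type-constant vectors. By (4),
$$\|E\|_F\le C\tau\sqrt m,\qquad\bar QF-F\Lambda=O(\tau^2)\ \text{entrywise}. \tag{6}$$
Let $F_0$ be the $M\times K$ matrix of the rows of $F$, one for each type. Then $Q_nF_0-F_0\Lambda=O(\tau^2)$. Since $Q_n(I-\Phi_n)=o(1)$, we get $F_0=\Xi_nR_0+O(\tau^2)$ with $R_0$ bounded.

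Put $s=A^TE/d$ and $\rho=\max_j\|s_j\|$. The identity $A^T\hat U=\hat V\hat\Lambda$ becomes
$$\sqrt n\,\hat V_j\Lambda^{1/2}=d^{-1}N_jF_0+s_j. \tag{7}$$
Also $E\Lambda=WF+(\bar QF-F\Lambda)+As/\Delta$, so
$$\|E_i\|\le C(w_i+\tau^2+\rho). \tag{8}$$

*Step 3: the uniform bound.* We use the leave-one-out device, as in Abbe et al. (2020). Define $E^{(j)}$ like $E$, from the matrix with its $j$th column $a_j$ set to zero. By the Davis–Kahan theorem, for some orthogonal $O_j$,
$$\|E-E^{(j)}O_j\|_F\le C\sigma^{-2}\|a_j\|\,\|a_j^T\sqrt m\,\hat U\|\le C\sqrt d\,(1+\rho)/\Delta. \tag{9}$$
Since $\rho\le C\|E\|_F/\sqrt d$, this implies $\|E^{(j)}\|_F\le C\tau\sqrt m$.

So the set $I_j=\{i:\|E_i^{(j)}\|>b\tau\}$ has at most $Cm/b^2$ elements, and it is independent of $a_j$. Given $\epsilon>0$, choose the constant $b$ large. A binomial tail bound shows that w.h.p. every $j$ has at most $\epsilon d$ neighbors in $I_j$.

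In $ds_j=\sum_{i\sim j}E_i$, bound the terms with $i\in I_j$ by (8) and (5). Bound the others by (9) and the Cauchy–Schwarz inequality. We obtain
$$\rho\le C(b+1)\tau+C\epsilon\rho+C(1+\rho)/\Delta .$$
For small $\epsilon$ this gives $\rho\le C\tau$.

By (7), the first claim holds with some bounded $R$. Averaging it over each $G_k$ and using $\|Y-Z\|_F=o(\sqrt n)$ gives $\Sigma R=I+o(1)$.

*Step 4: most nodes with given counts.* By (5), (8) and (9), the rows of $E^{(j)}$ have norm $O(\sqrt{d/\Delta})$. This bound and the Frobenius bound on $E^{(j)}$ depend only on the other columns. Condition on other columns that satisfy them, and on $N_j=z$.

The neighbors of $j$ are then uniform samples within types. So $\sum_{i\sim j}E_i^{(j)}$ is centered, and the second moments of its terms sum to $O(d\tau^2)$. Bernstein's inequality holds for sampling without replacement (Hoeffding, 1963). It shows that the sum exceeds $d^{3/4}\Delta^{-1/2}$ in norm with probability at most $Ce^{-cd^{1/4}}$.

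By Markov's inequality and a union bound, w.h.p. this happens for at most $\bar\nu_k(z)/4$ nodes, for every $k,z$. Lemma 1(a), (7) and (9) complete the proof. ∎

Lemma 2 and $\hat U=A\hat V\hat\Lambda^{-1}$ also give
$$\max_j\|\hat V_j\|\le C/\sqrt n,\qquad\max_i\|\hat U_i\|\le C/\sqrt m. \tag{10}$$

### A.3 Spacing of the lattice

The next two proofs use classical volume and transference arguments (Cassels, 1957).

**Proof of Proposition 3.** Cover the compact set by finitely many closed balls of positive matrices of rank $K$. By the contour formula for $\Phi_n$, the map $X_n\mapsto\Xi_n$ tends to the identity in $C^1$ on each ball. It is therefore injective there, with Jacobian at least $1/2$.

For $z\ne0$, the matrices $\Xi$ in a bounded set with $\|z\Xi\|\le\beta$ have measure $O((\beta/\|z\|)^K)$. Summing over $0<\|z\|\le b$ gives $O(\beta^Kb^{M-K})$. Take $\beta=b^{1-M/K}/\log d$. ∎

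**Lemma 3.** Suppose lists are short. For every $z^0\in\mathbb R^M$ there is $z\in\mathbb Z^M$ such that, uniformly in $z^0$,
$$\|z-z^0\|=o(d),\qquad d^{-1}\|(z-z^0)\Xi_n\|=o(\Delta^{-1/2}).$$

*Proof.* If $\kappa<2$, round each coordinate. Otherwise take $b=d/(\log d)^{K+1}$ and $\beta=b^{1-M/K}/\log d$. The symmetric convex body
$$\mathcal K=\{z:\|z\|\le b,\ \|z\Xi_n\|\le\beta\}$$
has volume at least $c(\log d)^{-K}$, and by (1) it contains no nonzero integer point.

Minkowski's second theorem says that the product of its successive minima is at most $2^M/\mathrm{vol}(\mathcal K)$. All of them are at least 1, so $C(\log d)^K\mathcal K$ contains $M$ independent integer vectors. Round the coordinates of $z^0$ in this basis. The two errors are $O(d/\log d)$ and at most $d^{-M/K+o(1)}$, which suffices because $\kappa<2M/K$. ∎

### A.4 Proof of Theorem 3

We may assume $2\epsilon<1-\max_{\mathcal U}\Psi_k$. Fix $\gamma>0$ sufficiently small in terms of $\epsilon$, $\kappa$ and $M$. Let $\ell$ be the largest odd integer with $\sigma^\ell\le n^\gamma$, and put $T=\lceil\kappa+2\rceil(\ell+1)$. Then $T=O(d/\log d)$, so $C^T=n^{o(1)}$.

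**Step 1: a good event.** Call a vertex *tree-like* if its ball of radius $T$ induces a tree. For a column $j$, let $S_h$ be the set of vertices at distance $h$ from $j$ in $A$. For odd $h$ these are rows, and we put
$$b_{h,r}=\sum_{i\in S_h,\,v\in G_r}P_{iv}\asymp\Delta|S_h| .$$
Let $\mathcal E$ be the event that (2), the conclusions of Lemmas 1 and 2, and the following three statements hold.

(i) At most $n^{\epsilon/2}$ vertices are not tree-like.

(ii) For every column $j$ of degree at least $\sqrt d$ and every odd $h\le\ell$, we have $|S_{h+2}|\ge c\sigma^2|S_h|$. Also, for each $r$, at most $b_{h,r}+C\sqrt{db_{h,r}}$ edges join $S_h$ to $G_r\setminus S_{h-1}$.

(iii) At most $n^{1-c}$ columns have $\|Y_v-e_{c_v}\|>1/(16K)$.

Then $\mathbb P(\mathcal E)\to1$. To see (i), note that under the degree bounds in (2), balls of radius $3T$ have $n^{O(\gamma)}$ vertices. The expected number of cycles of length at most $2T+1$ is at most $(C\sigma)^{2T+1}=n^{O(\gamma)}$. Every vertex that is not tree-like is within distance $T$ of such a cycle.

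For (ii), explore the graph from $j$ one level at a time. The edges from the current level to unvisited vertices are independent of the past. Chernoff bounds give failure probability at most $n^{-2}$ for each $j$ and each level. Statement (iii) follows from (3) and Lemmas 1(a) and 2.

Fix $u\in\mathcal U$ and put $y=uL$. Let $\mathcal B$ be the part of $\mathcal E$ on which fewer than $n^{1-\Psi_k(u)-\epsilon}$ nodes of $G_k$ satisfy $\|Y_j-y\|\le n^{-\gamma/2}$. We will prove, uniformly in $u$, that
$$\mathbb P(\mathcal B)\le n^{-\epsilon/2}. \tag{11}$$

**Step 2: targets and starting nodes.** Fix $A\in\mathcal B$, and put
$$\Theta=(\hat V^TZ)^{-1}\hat\Lambda^{-1}(\hat V^TZ).$$
For $s\ge1$ we have $\|\Theta^s\|\le(C/\sigma)^s$ and $\|\Theta^{-s}\|\le(C\sigma)^s$.

Let $q_1=\eta\sigma^2\Delta^{-1/2}$, where $\eta\to0$ sufficiently slowly. Let $q_h=C_1\sigma^2$ for odd $h\ge3$, where $C_1$ is a large constant. With $\mathbf 1\in\mathbb R^K$ the row of ones, define
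$$y_h=y-\sum_{h<g\le\ell,\ g\text{ odd}}q_g\mathbf 1\Theta^{g+1},\qquad h=-1,1,3,\dots,\ell .$$
Then $y_\ell=y$ and $y_{-1}=y+o(1)$.

Since $\hat L\to L$ and $L$ has rank $K$, there is a real vector $z^0=du+o(d)$ with $z^0\hat L/d=y_{-1}$. Apply Lemma 3 to $z^0$, and then Lemma 2, (3) and (i). We obtain at least $n^{1-\Psi_k(u)-\epsilon/4}$ tree-like nodes $j\in G_k$, of degree at least $cd$, with
$$\|Y_j-y_{-1}\|=o(\Delta^{-1/2}).$$
The rate in this bound does not depend on $\eta$, so we can choose $\eta$ to make it $o(\eta\Delta^{-1/2})$. Call these nodes the *starting nodes*. For each of them, (ii) gives
$$b_{1,r}\ge c\sigma^2,\qquad b_{3,r}\ge c\sigma^4,\qquad b_{h,r}\ge c\sigma^6\quad(h\ge5). \tag{12}$$

**Step 3: the modification.** Fix a starting node $j$. We add edges in stages $h=1,3,\dots,\ell$. The sets $S_h$, the matrix $\Theta$ and the targets always refer to the original $A$. Write $Y'$ for the embedding of the current graph. In stage $h$, put
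$$\xi=(y_h-Y'_j)\Theta^{-h-1}.$$
End the stage if all coordinates of $\xi$ are at most 1. Otherwise let $r$ be the first index of a largest coordinate. Add an *admissible* edge $(i,v)\in S_h\times G_r$, chosen with probability proportional to $P_{iv}$, and repeat. Admissible means that:

- row $i$ has received fewer than $\Delta$ new edges;
- $v$ is tree-like in $A$, and its current distance from $j$ exceeds $2T+1$;
- $\|Y'_v-e_r\|\le1/(8K)$.

Step 5 shows, by induction on the additions, that stage $h$ adds at most $2Kq_h$ edges. Until then we work within this budget.

All new edges lie within distance $\ell+1$ of $j$. So the radius-$T$ ball of an admissible $v$ is unchanged from $A$, and each addition joins two disjoint, nonadjacent trees by one edge. Hence $j$ remains tree-like, and $S_h$ remains at distance $h$ from it.

The new edges form disjoint stars with at most $\Delta+1$ leaves. So every intermediate graph satisfies (2), with a larger constant.

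**Step 4: the effect of one edge.** Let $H=\sigma^{-1}\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. Let $\Pi=\mathrm{diag}(\hat U\hat U^T,\hat V\hat V^T)$ be the projection on its $2K$ eigenvalues of largest modulus. Let $\Gamma=(\Pi H+I-\Pi)^{-1}\Pi$ be the inverse of $H$ on that subspace. Pad $Z$ and $Y$ with zero rows, so that $Y=\Pi Z$. Then
$$\|H\|+\|\Gamma\|\le C,\qquad\|H(I-\Pi)\|\le C/\sqrt d .$$
The same holds for any intermediate graph, whose matrices we mark with primes.

At most $C\sigma^2\ell$ edges are added in total. By (10) and the star structure,
$$\|(H'-H)\Pi\|_F^2\le C\ell(1/m+\Delta/n)\le C\Delta\ell/n .$$
The Davis–Kahan theorem then gives
$$\|Y'-Y\|_F\le C\sqrt{\Delta\ell},\qquad\|\Pi'-\Pi\|_F+\|\Gamma'-\Gamma\|+\max_a\|\Pi'e_a\|=\tilde O(n^{-1/2}). \tag{13}$$
For a row $i$ we need a more precise bound. The identity $\hat U'=A'\hat V'\hat\Lambda'^{-1}$, the first part of (13) and the Cauchy–Schwarz inequality give
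$$\|\Pi'e_i\|\le\frac C{\sigma\sqrt n}\sum_{v:A'_{iv}=1}\|Y'_v\|\le\frac{C\Delta\sqrt\ell}{\sigma\sqrt n}.$$

Now mark the graphs just before and after one addition by $-$ and $+$. Thus $H^+-H^-=\sigma^{-1}(e_ie_v^T+e_ve_i^T)$. By the Davis–Kahan theorem again,
$$\|Y^+-Y^-\|_F\le C\sqrt n\,\sigma^{-1}(\|\Pi^-e_i\|+\|\Pi^-e_v\|)\le C(\sqrt\ell/d+1/\sigma)=o(1). \tag{14}$$
We claim that
$$\|(Y_j^+-Y_j^-)\Theta^{-h-1}-e_r\|\le1/(4K). \tag{15}$$

Write $\Pi^+-\Pi^-=\Omega-\Pi^-(I-\Pi^+)$, where $\Omega=(I-\Pi^-)\Pi^+$. By (13), the second term contributes $\tilde O(n^{-1/2})$ to $Y_j^+-Y_j^-$. The first satisfies
$$\Omega=H^-\Omega\Gamma^++(I-\Pi^-)(H^+-H^-)\Gamma^+ .$$
Iterating this identity gives
$$Y_j^+-Y_j^-=\sum_{t\ge0}e_j^T(H^-)^t(I-\Pi^-)(H^+-H^-)(\Gamma^+)^{t+1}Z+\tilde O(n^{-1/2}).$$

The rows of $(\Gamma^+)^{t+1}Z$ are $\tilde O(C^t)$. So the terms with $t>T$ sum to $\tilde O((C/\sqrt d)^T)$.

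For $t\le T$, the entries of $(H^-)^t\Pi^-$ are at most $n^{-1+o(1)}$, so we may drop $\Pi^-$. Also $((H^-)^t)_{jv}=0$, because $v$ is far from $j$. The entry $((H^-)^t)_{ji}$ vanishes unless $t=h+2s$ with $s\ge0$. It then equals $\sigma^{-t}\alpha_s$, where $\alpha_s$ counts the walks of that length from $j$ to $i$.

These walks stay in a tree, so $\alpha_0=1$. Each makes exactly $s$ steps away from $i$, and its steps toward $i$ are forced. Hence $\alpha_s\le(CT\Delta)^s$.

For even $t+1$ we have the exact identity $\Gamma^{t+1}Z=\Pi Z(\sigma\Theta)^{t+1}$. Write $(\Gamma^+)^{t+1}=\Pi^+(\Gamma^+)^{t+1}$. By (13), we may replace $\Gamma^+$ by $\Gamma$ and then $\Pi^+\Pi$ by $\Pi^+$, which gives
$$e_v^T(\Gamma^+)^{t+1}Z=Y_v^+(\sigma\Theta)^{t+1}+O(n^{-1/2+o(1)})\qquad(t\le T).$$
Altogether,
$$Y_j^+-Y_j^-=Y_v^+\Big(I+\sum_{1\le s\le(T-h)/2}\alpha_s\Theta^{2s}\Big)\Theta^{h+1}+O(n^{-1/2+o(1)})+\tilde O\big((C/\sqrt d)^T\big).$$

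The sum in parentheses is $O(T\Delta/\sigma^2)=O(T/d)=o(1)$. Multiplication by $\Theta^{-h-1}$ enlarges the two error terms by at most $(C\sigma)^{\ell+1}=n^{\gamma+o(1)}$. The first remains $o(1)$ because $\gamma<1/2$. The second remains $o(1)$ because $\sigma\asymp d^{(\kappa+1)/2}$ and $T\ge(\kappa+2)(\ell+1)$. Finally, $\|Y_v^+-e_r\|\le1/(8K)+o(1)$ by (14). This proves (15).

**Step 5: the target is reached.** By (i), (iii), (13) and the bound on ball sizes, at most a fraction $n^{-c}$ of $G_r$ is excluded at any time. At most $2Kq_h/\Delta$ rows of $S_h$ are excluded. So the sum of $P_{iv}$ over admissible edges is at least
$$\underline b_{h,r}=(1-n^{-c})(b_{h,r}-Cq_h),$$
which is positive by (12).

Suppose stage $h$ starts with all coordinates of $\xi$ in $[2q_h/3,\,4q_h/3]$. By (15), each addition lowers the sum of their positive parts by at least $3/4$. From a state with largest coordinate $a>1$, at most $4Ka/3$ additions therefore remain. In particular, the budget $2Kq_h$ is respected.

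A coordinate last selected at value $a$ ends above $a-1-a/3\ge-1$. A coordinate never selected ends above $2q_h/3-q_h/2>0$. Thus the stage ends with $\|\xi\|_\infty\le1$.

At the start of stage $h$ we have
$$\xi=q_h\mathbf 1+(y_{h-2}-Y'_j)\Theta^{-h-1}.$$
For $h=1$ the last term is $o(q_1)$ by Step 2. For $h\ge3$ it is $O(\sigma^2)$ by the previous stage, with a constant independent of $C_1$. So the starting condition holds at every stage if $C_1$ is large. The final graph $A'$ therefore satisfies
$$\|Y'_j-y\|\le C\|\Theta^{\ell+1}\|\le\tfrac12n^{-\gamma/2}. \tag{16}$$

**Step 6: counting the reverse operations.** A run is determined by $A$, $j$ and the ordered list of edges added for each pair $(h,r)$. Let $p_{h,r}$ be the length of that list. Since $\mathbb P(A)\prod_{\text{added}}P_{iv}\le\mathbb P(A')$,
$$\mathbb P(A)\,\mathbb P(\text{run}\mid A,j)\le\mathbb P(A')\prod_{h,r}\underline b_{h,r}^{-p_{h,r}}. \tag{17}$$

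Fix a graph $A'$ that arises from some $A\in\mathcal B$. By (13), only $\tilde O(n^\gamma)$ rows of $Y$ have moved by more than $n^{-\gamma/2}/2$. By the definition of $\mathcal B$, at most $2n^{1-\Psi_k(u)-\epsilon}$ nodes $j\in G_k$ can therefore satisfy (16).

Now fix $j$ as well, and enumerate the lists in increasing order of $h$. Once the edges of the earlier stages are deleted from $A'$, the sphere of radius $h$ about $j$ is $S_h$, and the one before it is $S_{h-1}$. So these sets and the numbers $b_{h,r}$ are determined. By (ii), in any valid case the list for $(h,r)$ is drawn from a known set of at most
$$\overline b_{h,r}=b_{h,r}+C\sqrt{db_{h,r}}+2Kq_h$$
edges. The sum of $\underline b_{h,r}^{-p_{h,r}}$ over such lists is at most
$$(2Kq_h+1)\Big(\frac{\overline b_{h,r}}{\underline b_{h,r}}\Big)^{2Kq_h}\le C\sigma^2\exp\Big\{\frac{Cq_h^2}{b_{h,r}}+Cq_h\sqrt{\frac d{b_{h,r}}}\Big\}.$$
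By (12), the exponent is $O(\eta d)$ for $h=1$, $O(\sqrt d)$ for $h=3$, and $O(1)$ for $h\ge5$. The product over all $(h,r)$ is thus at most $n^{K\gamma+o(1)}$.

Sum (17) over $A\in\mathcal B$, starting nodes and runs. We obtain
$$\mathbb P(\mathcal B)\,n^{1-\Psi_k(u)-\epsilon/4}\le2n^{1-\Psi_k(u)-\epsilon}\,n^{K\gamma+o(1)},$$
which gives (11) for small $\gamma$.

Apply (11) on an $n^{-\gamma/2}$-net of $\mathcal U$, which has $O(n^{M\gamma/2})$ points. A union bound and the continuity of $\Psi_k$ prove the theorem with $(\gamma/3,2\epsilon)$ in place of $(\gamma,\epsilon)$. Since $\epsilon$ was arbitrarily small, this completes the proof. ∎

### A.5 Lower bounds

**Proof of Theorem 1.** Choose $k,l$ with $J_{kl}=J$. Add the same small positive vector to both members of a minimizing pair. This gives positive $u,u'$ with $uX=u'X$ and $\Psi_k(u),\Psi_l(u')<J+\epsilon/4$.

Apply Theorem 3, with $\epsilon/4$, to small closed balls around $u$ and $u'$. Their images under $L$ contain a common ball. W.h.p. every point of this ball has at least $a=\lfloor n^{1-J-\epsilon/2}\rfloor$ rows of $Y$ from each of $G_k$ and $G_l$ within distance $n^{-\gamma'}$, for some $\gamma'>0$.

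In the coordinates of $\sqrt n\,\hat V$, the common ball still contains a ball of constant radius. If $\delta\ge n^{-\gamma'/2}$, it contains a point whose $Cn^{-\gamma'}$-neighborhood lies in one rounding cell. So w.h.p. some cell contains at least $a$ nodes from each community.

In the first such cell, choose uniformly $a$ disjoint pairs, each with one node from $G_k$ and one from $G_l$. Reveal the unordered pairs and all other labels to the procedure.

The joint law of the labels and the rows of $\hat V$ is invariant under permutations of the nodes. Swapping the two nodes of a pair changes nothing that has been revealed. Hence the orientations of the pairs are conditionally independent and uniform. For each of the $K!$ label permutations, each pair contains an error with conditional probability at least $1/2$. Hoeffding's inequality gives at least $a/3\ge n^{1-J-\epsilon}$ errors w.h.p. ∎

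**Proof of Theorem 4.** Choose positive $u,u'$ with $uX=u'X$ and $\Psi_k(u),\Psi_l(u')<1$. Let $\mathcal U$ be the convex hull of $u$ and a small closed ball around $\mu_k$. Define $\mathcal U'$ in the same way from $u'$ and $\mu_l$.

The convex sets $\mathcal UL$ and $\mathcal U'L$ intersect, and their union contains $Y_j$ for all but $o(n)$ nodes of $G_k\cup G_l$. By Theorem 3, these nodes are connected by steps of length $O(n^{-\gamma})$, for some $\gamma\in(0,1)$.

Join two rows of $\sqrt n\,\hat V$ when their distance is at most $n^{-\gamma/2}$. It suffices to show that this graph has at least $K$ components. In that case the $K-1$ longest tree edges all exceed $n^{-\gamma/2}$, so the algorithm splits no component.

Call $Y_j\Sigma\mathbf 1^T=N_jX\mathbf 1^T/d+o(1)$ the *height* of $j$, and put
$$\beta(s)=\max_r\max_{\Psi_r(u)\le s}uX\mathbf 1^T .$$
This function is strictly increasing, because $X$ is positive. Fix a closed interval of positive length inside $(\beta(1-\gamma/4),\beta(1))$. By (3) and Lemma 1(a), at most $n^{\gamma/4+o(1)}$ nodes have heights in it.

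Every point of the interval is within $o(1)$ of some node's height. To see this, take $r$ and $u$ attaining $\beta(1)$, and apply Lemma 1(a) along the segment from $\mu_r$ to $u$. So we can choose $K$ nodes whose heights lie in the interval and differ by at least a constant. A path between two of them would need at least $cn^{\gamma/2}$ nodes with heights in the interval. Hence they lie in different components. ∎

### A.6 Exact recovery and the first-order bounds

**Proof of Proposition 2.** If $J>1$, the compact sets $\{uL:\Psi_k(u)\le1\}$ are disjoint. By Lemmas 1(b) and 2, rows of $\sqrt n\,\hat V$ from different communities are at distance at least $c$. By Lemmas 1(c) and 2, each community is connected by steps of length $o(1)$. Both facts survive rounding with $\delta=o(1)$. So the $K-1$ longest tree edges are exactly those between communities.

If $D<1$, then (3) and Lemma 1(a) give a count vector shared by at least $n^c$ nodes from each of two communities. The likelihood of a column under any label depends only on its count vector. The pairing argument in the proof of Theorem 1 therefore applies even when the whole sorted matrix $A$ is revealed. ∎

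**Proof of Theorem 2.** By Lemma 2,
$$\tilde y_j=d^{-1}N_j\Xi_nR'+O(\tau),$$
where $R'$ and its inverse are bounded and $\tau=o(r_n)$. By (1) with $b=d\log d$, every nonzero integer vector $z$ of norm $O(d)$ has
$$d^{-1}\|z\Xi_nR'\|\ge d^{-M/K-o(1)} .$$
This is much larger than $r_n$, because $\kappa>2M/K$. Hence, for all nodes $j,j',a,a'$,
$$\|\tilde y_j-\tilde y_{j'}-\tilde y_a+\tilde y_{a'}\|\le r_n\iff N_j-N_{j'}=N_a-N_{a'}. \tag{18}$$
In particular, $a$ is popular exactly when $\sum_k\nu_k(N_a)\ge ne^{-\sqrt d}$.

By (3) and Lemma 1(a), a popular node has $N_a=d\mu_k+o(d)$ for some $k$. Since $\mu_kL=e_k$, popular nodes associated with different $k$ have rows at distance at least $c$. So every difference in $\mathcal D$ comes from count vectors at distance $o(d)$. By (18), linked nodes have $\|N_j-N_{j'}\|=o(d)$.

Since $D>1$, the compact sets $\{\Psi_k\le1\}$ are disjoint. Lemma 1(b) then shows that no link joins different communities.

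Conversely, every integer vector $z$ within $2d^{2/3}$ of $d\mu_{1,n}$ has $\bar\nu_1(z)\ge ne^{-Cd^{1/3}}$. It is therefore the count vector of a popular node. The rows of these nodes are within $O(d^{-1/3}+\tau)$ of each other, so their differences belong to $\mathcal D$. By (18), any two nodes with $\|N_j-N_{j'}\|\le d^{2/3}$ are linked. Lemma 1(c) shows that each community is connected. The components returned by Algorithm 1 are thus $G_1,\dots,G_K$. ∎
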